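# Diverse Base Rate Neglect Makes a Crowd Wise: An Exact Law for Robust Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Without knowledge of the prior, a large crowd of Bayesian forecasters is worthless in the worst case: Arieli, Babichenko and Smorodinsky showed that no aggregator asymptotically beats the constant forecast 1/2. Kong, Wang and Wang found that base rate neglect can help with two experts, and asked about many experts with different degrees of neglect. We answer this question for large crowds.

Suppose each expert weights the prior by a degree $\lambda$ drawn from a population, and let $\rho=\mathrm{Var}(\lambda)/\mathbb E[\lambda^2]$. We prove that $n$ such experts are asymptotically worth exactly $\rho n$ signals in the hands of an omniscient Bayesian. An aggregator that sees the degrees attains this benchmark uniformly over all conditionally independent information structures, and no larger fraction is attainable. Thus any diversity of neglect removes the impossibility.

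For identically distributed signals with bounded log odds, the individual degrees need not be known. From $T\gg n$ questions with unrelated priors, and without seeing any outcome, an aggregator that knows only the mean degree attains the same fraction $\rho$. With $T\ll n$ questions the impossibility returns, even if the outcomes of all other questions are revealed.

## 1 Introduction

Omar runs a second-opinion service. He sends each difficult case to several hundred physicians, and each returns a probability that the patient is ill. The physicians know how common the illness is among such patients. Omar does not, and he rarely learns the final diagnosis.

Suppose the answers cluster near 30%. Perhaps the base rate is 29% and most physicians saw something slightly worrying. Then the patient is almost surely ill. Or perhaps it is 31% and most saw something slightly reassuring. Then the patient is almost surely healthy. If all the physicians are Bayesian, hiring more of them need not settle the matter.

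Real physicians differ in how much attention they give to the base rate. This looks like one more source of error. We show that it is what lets Omar use the crowd, and we determine how much of the crowd he can use.

**A Crowd with Diverse Neglect.** In the model of Kong, Wang and Wang [1], an expert with *prior consideration degree* $\lambda\in[0,1]$ reports log odds equal to her log-likelihood ratio plus $\lambda$ times the prior log odds. Degree 1 is Bayesian and degree 0 is complete neglect. That paper's theory covers two experts with a common degree. Its experiment finds widely dispersed degrees, and its conclusion raises the case of many heterogeneous experts. We draw the degrees independently from a population $G$ and call

$$\rho=\frac{\mathrm{Var}(\lambda)}{\mathbb E[\lambda^2]}$$

the *diversity* of $G$.

**Measuring the Worth of a Crowd.** The robust framework of [2] compares an ignorant aggregator with an omniscient one, who knows the information structure and all signals. We also let the omniscient aggregator see only a random fraction $\alpha$ of the signals. The *efficiency* of a population is the largest $\alpha$ that an ignorant aggregator can match on every structure as $n\to\infty$.

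### 1.1 Summary of Results

**Efficiency Equals Diversity.** When the degrees are observed, the efficiency is exactly $\rho$ (Theorems 1 and 3). The aggregator is explicit, uses a single question, and needs no assumption on the signals beyond conditional independence.

| Population of degrees | Efficiency |
|---|---|
| All Bayesian, or any fixed common degree $\lambda>0$ | $0$ |
| Uniform on $[0,1]$ | $1/4$ |
| Equal masses at $0$, $0.6$, $1$ (the peak locations reported in [1]) | $\approx0.37$ |
| A fraction $p$ Bayesian, the rest fully neglecting | $1-p$ |

It follows that the usual minimax regret tends to the trivial value $1/4$ if and only if $\rho=0$ (Corollary 1).

**Neither Degrees nor Outcomes Are Needed.** Suppose the same experts answer $T$ questions. Each question has its own unknown prior and its own unknown distribution of identically distributed signals, with bounded log odds. If $T/n\to\infty$, efficiency $\rho$ is attainable from the reports and the mean degree alone (Theorem 2).

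The idea is that posteriors must average to the prior. Weights that miscount the base rate violate this identity in a predictable direction, and the violation is visible without outcomes.

**A Threshold at $T\asymp n$.** If $T/n\to0$ and the degrees are hidden, the regret tends to $1/4$, even with the outcomes of all other questions (Theorem 3). Outcomes therefore improve neither the efficiency nor the order of the number of questions needed.

### 1.2 Related Work

**Robust Aggregation.** Arieli, Babichenko and Smorodinsky [2] prove a regret lower bound of $1/4-3\sqrt{\log n/n}$ for $n$ Bayesian experts with identically distributed signals. Babichenko and Garber [3] show that the obstruction survives repetition when structures change between questions. Guo et al. [4] and Chen, Peng and Tang [5] obtain nearly tight numerical guarantees for two Bayesian experts. The usual remedy for large crowds is to ask experts about their peers [6–9]. We use only first-order forecasts.

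**Diversity.** The closest idea is due to Dasaratha, Golub and Hak [10]. In a Gaussian social learning model with a commonly known environment, they show that diverse signal precisions let an observer filter out a shared confound by anti-imitation. Our weights use the same identification principle, and projecting out a nuisance direction is classical in statistics. What we add is the exact worst-case value, its attainment for arbitrary unknown signal distributions, and its attainment when the experts' types are hidden.

**Base Rate Neglect.** The bias was documented by Kahneman and Tversky [11]. The log-odds model is due to Grether [12] and Benjamin, Bodoh-Creed and Rabin [13]. The benefit found in [1] comes from counting the prior once in total. For $n$ identical experts this requires a degree tuned to $1/n$, whereas our population stays fixed as $n$ grows.

**Learning without Outcomes.** Dawid and Skene [14] learn raters' accuracies without labels when the information structure is the same across questions. Here only the biases persist. Augenblick and Rabin [15] test beliefs through their martingale property. Our audit of that property against a large class of tests is in the spirit of multicalibration [16].

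## 2 Problem Statement

Let $\sigma(x)=1/(1+e^{-x})$. The state $\omega\in\{0,1\}$ has prior $\mu=\Pr[\omega=1]=\sigma(m)$. Given $\omega$, the experts receive independent signals with laws $P_i^\omega$. Write $\ell_i=\log(dP_i^1/dP_i^0)\in[-\infty,\infty]$. Expert $i$ reports the probability $\sigma(z_i)$, where

$$z_i=\ell_i+\lambda_i m. \tag{1}$$

Let $\Theta_n$ be the set of all such information structures. Let $\Theta_n(C)$ be the subset with identically distributed signals, $|m|\le C$ and $|\ell_i|\le C$.

The degrees $\lambda_i$ are independent draws from a distribution $G$ on $[0,1]$, independent of the state and signals. Nature chooses the structure knowing $G$ and the aggregator, but not the draws. We assume $\bar\lambda=\mathbb E\lambda>0$ and put

$$q=\mathbb E\lambda^2,\qquad V=q-\bar\lambda^2,\qquad \rho=V/q.$$

### 2.1 Aggregator Evaluation

Let $B_1,\dots,B_n$ be independent Bernoulli($\alpha$) variables. An omniscient aggregator who sees the signals with $B_i=1$ has square loss

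$$L_\theta(\alpha)=\mathbb E_\theta\Big[\Big(\sigma\big(m+\textstyle\sum_iB_i\ell_i\big)-\omega\Big)^2\Big],$$

where $0\cdot\infty=0$. For an aggregator $f$, define

$$R_n^\alpha(f)=\sup_{\theta\in\Theta_n}\big\{\mathbb E_\theta(f-\omega)^2-L_\theta(\alpha)\big\}.$$

The expectation includes the degrees. The case $\alpha=1$ is the usual regret. The efficiency is the supremum of the $\alpha>0$ for which some sequence $f_n$ has $\limsup R_n^\alpha(f_n)\le0$, and is zero if there is no such $\alpha$.

With $T$ questions, the degrees are drawn once and the questions' states and signals are independent. The aggregator sees all $nT$ reports and outputs $f_1,\dots,f_T$. We use

$$R_{n,T}^\alpha(f;C)=\sup_{\theta_1,\dots,\theta_T\in\Theta_n(C)}\frac1T\sum_{t}\big\{\mathbb E(f_t-\omega_t)^2-L_{\theta_t}(\alpha)\big\}.$$

Our aggregators are randomized. Averaging over their randomness makes them deterministic and can only lower the square loss. We prove uniform statements by considering an arbitrary sequence of instances, and we pass to subsequences freely.

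The following lemma converts efficiency into regret. Its proof is in Appendix A.

**Lemma 1 (Price of Subsampling).** *Suppose an omniscient aggregator sees an independent random set of signals that contains each signal with probability at least $\alpha$. Its loss exceeds $L_\theta(1)$ by at most*

$$\min\Big\{\frac{(2-\alpha)^2}{16},\ \frac{(1-\alpha)\ln2}{2}\Big\}.$$

## 3 Warm Up: Weights That Act Like a Subsample

Consider the weight $w(\lambda)=1-\lambda\bar\lambda/q$. It satisfies

$$\mathbb E[w\lambda]=0,\qquad \mathbb E[w]=\mathbb E[w^2]=\rho. \tag{2}$$

The first identity cancels the base rate in (1). The other two say that $w$ has the same first two moments as a Bernoulli($\rho$) variable. So on weak signals, weighting by $w$ acts like keeping a fraction $\rho$ of the experts, although some weights may be negative.

Two moments do not suffice for strong signals. We will recognize those and subsample them directly. Set

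$$\tau_n=n^{-1/20},\qquad \delta_n=n^{-1/7},$$

so that $\delta_n/\tau_n^2\to0$. Draw $\tau$ uniformly from $[\tau_n,2\tau_n]$, and define

$$K(x)=x\,\mathbf 1\{|x|\le\tau\},\qquad J(x)=x\,\mathbf 1\{|x|>\tau\}.$$

We measure information by $h_i=\int(\sqrt{dP_i^1}-\sqrt{dP_i^0})^2$ and $H=\sum_ih_i$. The next two statements are conditional on $\omega=1$, and their mirror images hold for $\omega=0$. They are proved in Appendix B.

**Claim 1.** *Let $\ell_i^*=\min(\ell_i,2)$. For large $n$ and every value of $\tau$,*

$$\mathbb E\ell_i^*\asymp h_i,\quad \mathbb E(\ell_i^*)^2=O(h_i),\quad \Pr[|\ell_i|>\tau_n/2]=O(h_i/\tau_n^2),\quad |\mathbb EK(\ell_i)|=O(h_i/\tau_n). \tag{3}$$

*For real numbers with $|r-x|\le2\delta_n$,*

$$\mathbb E_\tau|J(r)-J(x)|\le8\delta_n\mathbf 1\{|x|>\tau_n/2\}. \tag{4}$$

**Lemma 2 (Weighting Imitates Sampling).** *Let $\alpha$ be bounded away from zero and $m$ be bounded below. Let the weights $w_i$ be uniformly bounded, and let $w$, $B$, $\tau$ and the signals be independent. Assume one of the following:*

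1. *the $w_i$ are independent and $\mathbb Ew_i=\mathbb Ew_i^2=\alpha$;*
2. *the structure is in $\Theta_n(C)$ and $w$ is deterministic with $\sum w_i=\sum w_i^2=\alpha n$.*

*Put $U=\sum_i[w_iK(\ell_i)+B_iJ(\ell_i)]$. For every random $\Delta=o_P(1+H)$ and every polynomial $\varphi$,*

$$\mathbb E\varphi\big(\sigma(m+U+\Delta)\big)-\mathbb E\varphi\big(\sigma(m+\textstyle\sum_iB_i\ell_i)\big)\to0 .$$

*If $H\to\infty$, both forecasts tend to 1 in probability.*

## 4 Aggregation with Observed Degrees

**Theorem 1 (Diversity Is Attainable).** *Let $\rho>0$. There are aggregators $f_n$, using only $\rho$, the reports and the degrees, with*

$$\limsup_{n\to\infty}R_n^\rho(f_n)\le0.$$

*Their loss tends to zero along every sequence of structures with $H\to\infty$.*

The prior enters the sum of the reports about $n\bar\lambda$ times, so a small error in estimating it is greatly magnified. The weights in (2) cancel this error, and a rough estimate then suffices. The aggregator has three steps.

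1. If more than $\sqrt n$ of the $z_i$ exceed $\log n$, output 1. Otherwise, if more than $\sqrt n$ lie below $-\log n$, output 0.
2. With $v_i=\lambda_i-\frac1n\sum_j\lambda_j$, compute
$$\hat m=\frac{\sum_iv_iz_i\mathbf 1\{|z_i|\le\log n\}}{\sum_iv_i^2},\qquad r_i=z_i-\lambda_i\hat m,\qquad w_i=1-\lambda_i\frac{\sum_j\lambda_j}{\sum_j\lambda_j^2}.$$
3. Draw $\tau$ and independent $B_i\sim$ Bernoulli($\rho$), and output
$$\sigma\Big(\hat m+\sum_i[w_iK(r_i)+B_iJ(r_i)]\Big).$$

If an expression is undefined, it outputs $1/2$.

**Proof of Theorem 1.** We bound the contribution of $\omega=1$ to the excess loss; the other state is handled in the same way. This contribution vanishes if $m\to-\infty$. So assume $m$ is bounded below and condition on $\omega=1$.

*Step 1 is safe.* Since $\mathbb Ee^{-\ell_i}\le1$, we have $\Pr[z_i<-\log n]=O(1/n)$. By Markov's inequality, the probability that more than $\sqrt n$ reports lie below $-\log n$ is $O(n^{-1/2})$. An output of 1 has no loss.

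Suppose $m>\log^2n$. The events $\{\lambda_i\ge\bar\lambda,\ \ell_i\ge-1\}$ are independent, have probability bounded below, and imply $z_i>\log n$ for large $n$. Step 1 then outputs 1 with probability tending to one. We may therefore assume $|m|\le\log^2n$ and work on the event that Step 1 does not stop.

*The estimate $\hat m$.* Let $\ell_i'=\ell_i\mathbf 1\{|\ell_i|\le2\log^2n\}$. Then

$$z_i\mathbf 1\{|z_i|\le\log n\}=\ell_i'+\lambda_im$$

for all but $2\sqrt n$ indices, and at those indices the two sides differ by $O(\log^2n)$. Given the signals, $\sum v_i\ell_i'$ has mean zero and variance $O(n\log^4n)$. Also $\sum v_i\lambda_i=\sum v_i^2=n(V+o_P(1))$. Hence $\hat m-m=O_P(\log^2n/\sqrt n)$, and $|\hat m-m|\le\delta_n$ except on an event of vanishing probability.

*The score.* For finite $\ell_i$, replacing $\ell_i$ by $r_i$ changes the summand $w_iK(\ell_i)+B_iJ(\ell_i)$ by

$$-w_i\lambda_i(\hat m-m)+(B_i-w_i)\big(J(r_i)-J(\ell_i)\big).$$

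For infinite $\ell_i$ the summand is unchanged, and we write its change as $-w_i\lambda_i(\hat m-m)+O(\delta_n)$. The first terms cancel because $\sum w_i\lambda_i=0$. By (3) and (4), the remaining terms total $O_P(\delta_nH/\tau_n^2)$.

Next replace $w_i$ by $w(\lambda_i)$. By (3), this changes the score by

$$O_P(n^{-1/2})\cdot\sum_i\lambda_iK(\ell_i)=O_P\big(n^{-1/2}(H/\tau_n+\sqrt H)\big).$$

The output is therefore $\sigma(m+U+\Delta)$, where $U$ has the independent weights $w(\lambda_i)$ and $\Delta=o_P(1+H)$. Set $\Delta=0$ when Step 1 stops. Both assertions now follow from (2) and Lemma 2 with $\varphi(x)=(1-x)^2$. ∎

**Remark.** Up to constants, this proof and that of Theorem 3(a) work for any bounded distribution of nonnegative degrees. They therefore cover partial *signal* neglect, the other extension proposed in [1]. If $z_i=\beta_i\ell_i+\lambda_im$ with observed $\beta_i>0$, divide by $\beta_i$. The efficiency is then the diversity of $\lambda/\beta$, provided this ratio is bounded.

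## 5 Aggregation with Hidden Degrees and No Outcomes

**Theorem 2 (Diversity Can Be Learned).** *Let $T=T_n$ satisfy $T/n\to\infty$. There are aggregators $f_n$, using only the reports and $\bar\lambda$, such that for every $G$ with mean $\bar\lambda$ and $\rho>0$, and for every $C$,*

$$\limsup_{n\to\infty}R^\rho_{n,T}(f_n;C)\le0 .$$

Some normalization such as $\bar\lambda$ is necessary. With uninformative signals, halving all degrees and doubling all prior log odds leaves the reports unchanged.

The aggregator searches over weight vectors. A vector that fails to cancel the base rate shifts the score by $m_t\langle w,\lambda\rangle$. Once multiplied by the sign of $m_t$, these shifts point the same way on every question, so they cannot average out. We hold out a panel of experts to estimate that sign, and reject weights whose forecasts drift away from the prior.

**Proof of Theorem 2.** Fix $C$ and a small $\varepsilon>0$. We construct an aggregator with excess loss at most $9\varepsilon+o(1)$, uniformly over all $G$ with mean $\bar\lambda$ and $\rho\ge\varepsilon$. Letting $\varepsilon\to0$ and $C=1/\varepsilon$ sufficiently slowly then proves the theorem. Constants below depend only on $\varepsilon$, $\bar\lambda$ and $C$.

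The first $\lfloor\varepsilon n\rfloor$ experts form the *panel*, and the other $N$ form the *main group*. Condition on the degrees. We may assume that the first two empirical moments in each group are within $n^{-1/4}$ of $\bar\lambda$ and $q$. Note that $V\ge\varepsilon\bar\lambda^2$.

For a given question, let $h$ be the common value of the $h_i$, and put

$$H=nh,\qquad d=\mathbb E[\ell_i\mid\omega],\qquad a=h+|m|+1/n.$$

In state 1 we have $\mathbb Ee^{-\ell}=1$, so $d=\mathbb E[\ell-1+e^{-\ell}]=\log\mathbb Ee^{-(\ell-d)}$. State 0 is symmetric. Because $\ell$ is bounded, it follows that

$$|d|\asymp\mathbb E[\ell^2\mid\omega]\asymp\mathrm{Var}(\ell\mid\omega)\asymp h. \tag{5}$$

**Residuals.** Choose $n$ of the questions uniformly at random for training, and forecast $1/2$ on them. This costs $o(1)$. For each group, of size $k$, let $\tilde z_t$ be its report vector minus the group mean. Define

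$$\hat\Sigma=\frac1n\sum_{t\text{ training}}\tilde z_t\tilde z_t^\top,\qquad r_t=\tilde z_t-\frac{\hat\Sigma\tilde z_t}{\|\hat\Sigma\|_F+kn^{-1/3}} .$$

Let $\Gamma=\frac1T\sum_tm_t^2$. Call a non-training question *ordinary* if $|m_t|\le\sqrt\Gamma\log n$. All but $o(T)$ questions are ordinary.

**Lemma 3 (Strong Signals Can Be Recognized).** *With probability $1-o(1)$ over the training data, the following holds for every ordinary question and either group. Let the $c_i$ be bounded and independent of each other and of everything else, with $\sum\mathbb Ec_i=0$. Then*

$$\sum_ic_iJ(r_i)=\sum_ic_iJ(\ell_i)+o_P(1+H).$$

From now on we also condition on such training data. All later randomization is independent across questions and across the two groups.

**Candidates.** Call $w\in\mathbb R^N$ *admissible* if $\|w\|_\infty\le2/\bar\lambda$ and $\sum w_i=\sum w_i^2=\alpha N$ for some $\alpha=\alpha(w)\ge\varepsilon/2$. Cauchy–Schwarz gives $\alpha\le1$. Let $\kappa=\max(n/T,1/n)$. Let $\mathcal W$ consist of the admissible vectors of the form

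$$w=x\,\frac{\sum x_i}{\sum x_i^2},\qquad x_i=c-\lambda_i',\qquad \lambda_i'\in\kappa\mathbb Z\cap[0,1],\quad c\in n^{-2}\mathbb Z\cap[0,1].$$

Then $\log|\mathcal W|=O(n\log(T/n))=o(T)$.

One candidate is good. Round each $\lambda_i$ down to obtain $\lambda_i'$, and round $\sum\lambda_i'\lambda_i/\sum\lambda_i$ down to obtain $c$. Then $\langle x,\lambda\rangle=O(1/n)$ and $x_i=q/\bar\lambda-\lambda_i+o(1)$. The averages of $x_i$ and $x_i^2$ are $V/\bar\lambda+o(1)$ and $qV/\bar\lambda^2+o(1)$. The resulting vector $w^*$ has $w_i^*=w(\lambda_i)+o(1)$, so it is admissible, and

$$\alpha(w^*)=\rho+o(1),\qquad \langle w^*,\lambda\rangle=O(1/n). \tag{6}$$

For a candidate $w$ and a question, draw $\tau$ and $B_i\sim$ Bernoulli($\alpha$). Using only the main group, whose mean report is $\bar z$, define an implied prior $p^w$ and a forecast $f^w$:

$$\hat m=\frac1{\bar\lambda}\Big(\bar z-\frac{\langle w,z\rangle}{\alpha N}\Big),\qquad p^w=\sigma(\hat m),\qquad f^w=\sigma\Big(\hat m+\langle w,z\rangle+\sum_i(B_i-w_i)J(r_i)\Big).$$

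Write $L_\theta^N$ for the benchmark restricted to the main group.

**Lemma 4 (Excess Loss Causes Drift).** *For each admissible $w$ and ordinary question, put $b=m\langle w,\lambda\rangle$. There is a number $D^w\ge0$, equal to zero if $b=0$, such that:*

1. $\mathbb E(f^w-\omega)^2\le L_\theta^N(\alpha)+2D^w+o(1)$;
2. $\mathrm{sign}(b)\,\mathbb E[f^w-p^w]\ge D^w-o(1)$, *and* $\mathbb E[f^w-p^w]\to0$ *if* $b\to0$;
3. *for some constant $x_0>0$ and all large $n$, $D^w\le\varepsilon$ whenever $|m|<x_0a$.*

**Instruments.** For each vector $u$ on the panel with entries in $\{-1,0,1\}$ and sum zero, define

$$Y^u=\frac1n\sum_iu_i\big(z_i-J(r_i)\big),\qquad \hat a=\frac1n+|\mathrm{avg}\,z_i|+\mathrm{avg}\,z_i^2,\qquad I^u=\Psi(Y^u/\hat a).$$

These sums and averages are over the panel. Here $\Psi(y)=\mathrm{sign}(y)\Pr[\xi\le|y|]$, where $\log(1/\xi)$ is uniform on $[\Lambda,2\Lambda]$. This soft sign function varies slowly with the scale of its argument, which keeps the state from leaking into the mean of $I^u$.

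**Lemma 5 (Instruments Track the Prior, Not the State).** *There is a constant $c_0>0$ such that, for every $\gamma>0$, some $\Lambda$ has the following properties for large $n$.*

1. *For each $u$ and ordinary question, there is $\iota^u\in[-1,1]$ with $|\mathbb E[I^u\mid\omega]-\iota^u|\le\gamma$ in both states.*
2. *For one vector $u^*$, the same for all questions, $\iota^{u^*}$ is zero or has the sign of $m$. Moreover $|\iota^{u^*}|\ge c_0$ whenever $|m|\ge x_0a$.*

**The audit.** Take $\gamma=c_0\varepsilon$. Averaging over the non-training questions, compute

$$A(w,u)=\mathrm{avg}_t\ I_t^u\,(f_t^w-p_t^w).$$

A candidate *passes* if $|A(w,u)|\le2\gamma$ for every $u$. The aggregator outputs the forecasts of a passing candidate with the largest $\alpha(w)$, or $1/2$ if none passes.

The questions are independent, and there are $e^{o(T)}$ pairs $(w,u)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every $A(w,u)$ and every candidate's average loss is within $o(1)$ of its expectation. We work on this event.

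Given the state, the two groups are independent. So Lemma 5(1) gives

$$\big|A(w,u)-\mathrm{avg}_t\ \iota_t^u\,\mathbb E[f_t^w-p_t^w]\big|\le\gamma+o(1), \tag{7}$$

where averages are now over ordinary questions. By (6), (7) and Lemma 4(2), $w^*$ passes. Hence the selected candidate $w$ has $\alpha(w)\ge\rho-o(1)$.

If $\langle w,\lambda\rangle=0$, all $D_t^w$ vanish. Otherwise, Lemmas 4(2) and 5(2) give

$$\mathrm{sign}\langle w,\lambda\rangle\cdot\iota_t^{u^*}\,\mathbb E[f_t^w-p_t^w]\ \ge\ c_0D_t^w\,\mathbf 1\{|m_t|\ge x_0a_t\}-o(1).$$

Because $w$ passes, (7) bounds the average of the left side by $3c_0\varepsilon+o(1)$. Together with Lemma 4(3), this yields $\mathrm{avg}_tD_t^w\le4\varepsilon+o(1)$. By Lemma 4(1), the average loss is at most

$$\mathrm{avg}_t\,L^N_{\theta_t}(\alpha(w))+8\varepsilon+o(1).$$

Finally, a Binomial$(N,\alpha(w))$ variable is at least $1-2\varepsilon$ times a Binomial$(n,\rho)$ variable with probability $1-o(1)$. Signals are identically distributed, so only their number matters. Lemma 1 therefore gives $L_\theta^N(\alpha(w))\le L_\theta(\rho)+\varepsilon+o(1)$. This is the required bound.

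Lemmas 3–5 are proved in Appendix C. ∎

## 6 Lower Bound Analysis

Let $M(s)$ be the optimal square loss for a fair binary state observed through $\mathcal N(\pm\sqrt s/2,1)$. The function $M$ is continuous and strictly decreasing, with $M(0)=1/4$ and $M(\infty)=0$.

**Theorem 3 (Both Results Are Sharp).** *Fix $G$, $C>0$ and $\alpha\in(0,1]$. Let $f_n$ be any aggregators. They may know $G$, and each forecast may use the priors and outcomes of all other questions.*

*(a) For any $T=T_n\ge1$, even with observed degrees,*

$$\liminf_n R^\alpha_{n,T}(f_n;C)\ge\sup_{s>0}\{M(\rho s)-M(\alpha s)\}.$$

*The right side is positive whenever $\alpha>\rho$.*

*(b) If the degrees are hidden and $T/n\to0$, then $\liminf_nR^\alpha_{n,T}(f_n;C)\ge1/4$.*

*Both bounds hold with finite signal spaces.*

Nature uses weak signals and perturbs the prior by $O(1/n)$. This barely affects the omniscient aggregator, but it erases the component of the evidence parallel to the vector of degrees.

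**Proof.** Fix $s,W>0$. Independently for each question, draw $\zeta$ uniformly from $[-1,1]$ and set $m=W\sqrt s\,\zeta/n$. With $y=2\omega-1$, take Gaussian signals with $\ell_i\sim\mathcal N(ys/(2n),s/n)$. Then $L_\theta(\alpha)\to M(\alpha s)$, uniformly in $\zeta$. The rescaled reports are

$$X=\sqrt{n/s}\;z=\frac{y\sqrt s}{2}\,\frac{\mathbf 1}{\sqrt n}+W\zeta\,\frac{\lambda}{\sqrt n}+g,\qquad g\sim\mathcal N(0,I_n).$$

We bound the loss on one question. At a cost of $O(1/n)$ in total variation, we may treat its state as a fair coin independent of $\zeta$.

*(a)* Given $\lambda$, the other questions are irrelevant. Let $q_n$ and $\rho_n$ be the empirical versions of $q$ and $\rho$. The projection of $\mathbf 1/\sqrt n$ orthogonal to $\lambda$ has squared length $\rho_n$. So the component of $X$ orthogonal to $\lambda$, taken alone, has optimal loss $M(\rho_ns)$.

Given $y$, the parallel component is independent of the orthogonal one. It contains a uniform variable on an interval of length $2W\sqrt{q_n}$, and changing $y$ shifts it by at most $\sqrt s$. Its two conditional laws are thus within $\sqrt s/(2W\sqrt{q_n})$ in total variation. Every aggregator therefore has conditional loss at least

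$$M(\rho_ns)-\frac{\sqrt s}{2W\sqrt{q_n}}-O(1/n). \tag{8}$$

Let $n\to\infty$, using Fatou's lemma, and then let $W\to\infty$.

*(b)* Let $\mathcal D$ contain the reports, priors and outcomes of the other questions. Given $\mathcal D$, the degrees are independent. Put $b_i=\mathbb E[\lambda_i-\bar\lambda\mid\mathcal D]$. Each other question observes $\lambda_i$ with coefficient at most $W/\sqrt n$ in unit Gaussian noise. So the mutual information between $\lambda_i$ and $\mathcal D$ is at most $W^2T/(2n)$. Pinsker's inequality gives $\mathbb Eb_i^2=O(T/n)$.

Given $(\mathcal D,y,\zeta)$, the coordinates of $X$ are independent Gaussian mixtures. Compare coordinate $i$ with the Gaussian obtained by setting $\lambda_i=\bar\lambda$. With $\lambda_i'$ a conditionally independent copy of $\lambda_i$, the $\chi^2$-divergence is

$$\mathbb E\Big[e^{W^2\zeta^2(\lambda_i-\bar\lambda)(\lambda_i'-\bar\lambda)/n}\,\Big|\,\mathcal D,\zeta\Big]-1\le\frac{W^2b_i^2}{n}+O(n^{-2}).$$

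Summing over $i$, the expected Kullback–Leibler divergence is $O(T/n)\to0$. Up to $o(1)$, we may therefore assume that every expert uses degree $\bar\lambda$ on this question, which makes $\mathcal D$ irrelevant. Now (8) holds with $\rho_n=0$ and $q_n=\bar\lambda^2$. Let $n$, then $W$, then $s$ tend to infinity.

*Finite bounded signals.* For each question, let Nature also draw $n^4$ independent copies $\eta_j$ of $\min(|\ell|,C)$. Define a signal to be a uniformly random index $j$, together with a sign that equals $y$ with probability $\sigma(\eta_j)$. Its log-likelihood ratio is $\pm\eta_j$, so the structure is finite and lies in $\Theta_n(C)$ for large $n$.

In the Gaussian model, $|\ell|$ is independent of $y$, and the sign of $\ell$ equals $y$ with probability $\sigma(|\ell|)$. The two models can therefore be coupled to have the same $\ell_i$, unless two experts draw the same index or some $|\ell_i|>C$. This has probability $O(n^{-2})$ per question. Part (a) couples one question and part (b) couples $T=o(n)$ questions. In both cases the aggregator's loss and the benchmark change by $o(1)$.

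The worst case over structures is at least the average over Nature's draws, which completes the proof. ∎

Combining the three theorems with Lemma 1 bounds the usual regret. For $\rho=0$, the upper bound comes from the constant forecast $1/2$.

**Corollary 1.** *In the setting of Theorem 1 or Theorem 2, now allowing $\rho=0$, every limit point of the minimax regret lies between*

$$\sup_{s>0}\{M(\rho s)-M(s)\}\qquad\text{and}\qquad\min\Big\{\frac{(2-\rho)^2}{16},\ \frac{(1-\rho)\ln2}2\Big\}.$$

*In particular, the minimax regret tends to $1/4$ if and only if $\rho=0$.*

## 7 Conclusion

To an aggregator who does not know the prior, a large crowd is worth the fraction $\mathrm{Var}(\lambda)/\mathbb E[\lambda^2]$ of its signals. This value can be collected without knowing who is biased and without feedback, once the questions greatly outnumber the experts.

The results have four limitations. They are asymptotic, and they determine the efficiency exactly while only bracketing the usual regret. They assume that an expert's degree is independent of her information. Theorem 2 also needs identically distributed signals with bounded log odds, and its audit searches exponentially many candidates. Finally, the regime in which $T/n$ converges to a positive constant remains open.

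## Appendix A: Proof of Lemma 1

Let $S_E$ denote the signals in a set $E$, and let $\mathcal I$ denote mutual information in bits. By conditional independence, for $i\notin E$,

$$\mathcal I(\omega;S_i\mid S_E)=\mathcal I(\omega;S_i)-\mathcal I(S_i;S_E),$$

which decreases as $E$ grows. This is the standard submodularity of information. By the chain rule, the random set $E$ therefore carries at least a fraction $\alpha$ of the total information in expectation.

Let $p$ and $p_E$ be the two posteriors, with losses $L$ and $L_E$. Pinsker's inequality gives

$$L_E-L=\mathbb E(p-p_E)^2\le\frac{(1-\alpha)\ln2}2 .$$

The binary entropy of $p$ lies between $4p(1-p)$ and $2\sqrt{p(1-p)}$. The conditional entropy given $S_E$ is at most $1-\alpha$ plus $\alpha$ times the conditional entropy given all signals. By Jensen's inequality, $4L_E\le1-\alpha+2\alpha\sqrt L$. Hence

$$L_E-L\le\frac{1-\alpha}4+\frac{\alpha\sqrt L}2-L\le\frac{(2-\alpha)^2}{16}. \qquad ∎$$

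## Appendix B: Proofs for Section 3

**Proof of Claim 1.** Drop the index, and let $\pi=P^0[\ell=-\infty]=1-\mathbb Ee^{-\ell}$. Then

$$h=\mathbb E(1-e^{-\ell/2})^2+\pi,\qquad \mathbb E\ell^*=\mathbb E[\ell^*-1+e^{-\ell}]+\pi .$$

The ratio of $\min(x,2)-1+e^{-x}$ to $(1-e^{-x/2})^2$ is positive and continuous, with limit 2 at zero and limit 1 at $\pm\infty$. Thus $\mathbb E\ell^*\asymp h$. Likewise $\min(x,2)^2=O((1-e^{-x/2})^2)$, which gives the second bound in (3). The third is Markov's inequality. The fourth follows from $|K(\ell)-\ell^*|\le(\ell^*)^2/\tau$.

For (4), both terms vanish if $|x|\le\tau_n/2$. If both $|r|$ and $|x|$ exceed $\tau$, the difference is at most $2\delta_n$. Exactly one exceeds $\tau$ with probability at most $2\delta_n/\tau_n$, and the difference is then at most $3\tau_n$. ∎

**Proof of Lemma 2.** We may assume that $H\to\infty$ or that $H$ is bounded.

Suppose $H\to\infty$. Replacing each $\ell_i$ by $\ell_i^*$ can only decrease $U$ and $\sum B_i\ell_i$. Under either assumption, and given $\tau$, both resulting sums have mean $\alpha\sum\mathbb E\ell_i^*\asymp H$ and variance $O(H)$. By Chebyshev's inequality, both forecasts tend to 1.

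Now suppose $H$ is bounded. The function $x\mapsto\varphi(\sigma(m+x))$ has uniformly bounded first three derivatives, so we may drop $\Delta$.

Under assumption 1, condition on the signals, on $\tau$, and on the $B_i$ with $|\ell_i|>\tau$. Those terms agree in the two sums. Replace the remaining terms $w_i\ell_i$ by $B_i\ell_i$ one at a time, as in Lindeberg's method. The first two moments agree, so Taylor's theorem bounds the total error by $O(\sum|K(\ell_i)|^3)$. Its expectation is $O(\tau_nH)\to0$.

Under assumption 2, condition on $\tau$. Let $\psi_i$ be the characteristic function of the $i$th summand at a fixed argument. Since $h_i=O(1/n)$ and the signals are bounded, (3) gives $|\psi_i-1|=O(1/(n\tau_n))$. Therefore

$$\prod_i\psi_i=\exp\Big(\sum_i(\psi_i-1)\Big)+O\Big(\frac1{n\tau_n^2}\Big).$$

The exponent is unchanged if the weights are replaced by independent uniform draws from the list $w_1,\dots,w_n$. These new weights satisfy assumption 1. Both versions of $U$ have bounded mean and variance, so they are tight and have the same subsequential limit laws. As $m$ is bounded, the first case applies. ∎

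## Appendix C: Proofs for Section 5

**Proof of Lemma 3.** Let $v$ be the group's centered vector of degrees. Put $V_k=|v|^2/k$, which is bounded below, and $\eta=\sqrt{\log n/n}$. For $i\ne j$,

$$\mathbb E[\tilde z_{it}\tilde z_{jt}]=m_t^2v_iv_j+O(1/n).$$

With probability $1-o(1)$, the training average of $m_t^2$ is within $\eta$ of $\Gamma$, by Chebyshev's inequality. Hoeffding's inequality and a union bound then give $\hat\Sigma_{ij}=\Gamma v_iv_j+O(\eta)$ for all $i\ne j$. The diagonal entries are bounded. Fix such training data. Then $\|\hat\Sigma\|_F/k=\Gamma V_k+O(\eta)$.

For an ordinary question, with probability $1-o(1)$ we have $\langle v,\tilde z\rangle/k=mV_k+O(\eta)$ and $\mathrm{avg}\,\ell_i=d+O(\eta)$. The vector subtracted from $\tilde z$ then has coordinates

$$\frac{\Gamma V_k\,mv_i+O(\eta)}{\Gamma V_k+n^{-1/3}+O(\eta)}=mv_i+O\Big(\frac{|m|n^{-1/3}+\eta}{\Gamma V_k+n^{-1/3}}\Big)=mv_i+O(n^{-1/6}\log n).$$

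The last step uses $|m|\le\sqrt\Gamma\log n$ and the AM–GM inequality. Hence $|r_i-(\ell_i-d)|\le\delta_n$ for all $i$.

If $H$ is bounded, then $d=O(1/n)$. Apply (4) with $x=\ell_i$ and use (3). The total error is $O_P(\delta_nH/\tau_n^2)=o_P(1)$.

If $H\to\infty$, apply (4) with $x=\ell_i-d$. By (5) and Chebyshev's inequality, the total error is $o_P(H)$. Given $\omega$ and $\tau$, both $\sum c_iJ(\ell_i-d)$ and $\sum c_iJ(\ell_i)$ have mean zero and variance $O(H)$. So both are $o_P(H)$ as well. ∎

**Proof of Lemma 4.** Chebyshev's inequality gives

$$\bar z=d+\bar\lambda m+o_P(1),\qquad \frac{\langle w,z\rangle}{\alpha N}=d+\frac b{\alpha N}+o_P(1).$$

Thus

$$\hat m=m-\frac b{\alpha N\bar\lambda}+o_P(1). \tag{9}$$

Apply Lemma 3 with $c_i=B_i-w_i$. Since $\langle w,z\rangle=\langle w,\ell\rangle+b$, we obtain

$$f^w=\sigma(m+U+\Delta+b'),\qquad b'=b\Big(1-\frac1{\alpha N\bar\lambda}\Big),\qquad \Delta=o_P(1+H).$$

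Define $f^\circ=\sigma(m+U+\Delta)$ and $D^w=\mathbb E|f^w-f^\circ|$. Lemma 2 applies to the main group in both states, because $N\asymp n$. A Bayesian posterior has mean $\mu$, so

$$\mathbb E(f^\circ-\omega)^2=L_\theta^N(\alpha)+o(1),\qquad \mathbb Ef^\circ=\mu+o(1).$$

The first identity gives part 1.

For part 2, write

$$f^w-p^w=(f^w-f^\circ)+(f^\circ-\mu)+(\mu-p^w).$$

For large $n$, the first term always has the sign of $b$. The second has mean $o(1)$. By (9), the third has the sign of $b$ up to $o_P(1)$. If $b\to0$, all three means tend to zero.

If part 3 failed, there would be a sequence with $m/a\to0$ and $D^w>\varepsilon$. Along it, $b'=O(n|m|)=o(1+H)$. If $H$ is bounded, then $b'\to0$. If $H\to\infty$, both $f^w$ and $f^\circ$ converge to $\omega$ by Lemma 2. In either case $D^w\to0$, a contradiction. ∎

**Proof of Lemma 5.** *The scale.* We first show that $\log(\hat a/a)$ is tight in each state. By (5), $\mathbb E[\hat a\mid\omega]=O(a)$. If $na$ is bounded, the lower bound follows from $\hat a\ge1/n$.

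If $na\to\infty$, both averages in $\hat a$ have conditional variance $O(a/n)=o(a^2)$. Their conditional means are $d+(\bar\lambda+o(1))m$ and at least $\mathrm{Var}(\ell\mid\omega)$, respectively. By (5), $\hat a\ge c(h+|m|)-o_P(a)$ for a constant $c>0$. This proves tightness.

By the definition of $\Psi$,

$$|\Psi(Y^u/\hat a)-\Psi(Y^u/a)|\le\min\{1,\ |\log(\hat a/a)|/\Lambda\}.$$

For sufficiently large $\Lambda$ and $n$, the conditional expectation of the right side is at most $\gamma/2$.

*The noise.* Let $\nu_u=\langle u,\lambda\rangle/n$. Since $1+H\le na$, Lemma 3 gives

$$\frac{Y^u}a=\frac{\nu_um}a+\frac1{na}\sum_iu_iK(\ell_i)+o_P(1).$$

Given $\omega$ and $\tau$, the middle term has mean zero and independent summands of size at most $2\tau_n$. Its variance is

$$\varsigma_\omega^2=\frac{|u|^2\,\mathrm{Var}(K(\ell)\mid\omega,\tau)}{(na)^2}=O(1).$$

On $\{|\ell|\le\tau\}$ the likelihood ratio is $e^{O(\tau_n)}$. So the second moments of $K(\ell)$ in the two states agree up to a factor $1+o(1)$. By (3), the squared means contribute only $O(1/(n\tau_n^2))$ to $\varsigma_\omega^2$. Hence $\varsigma_1^2-\varsigma_0^2\to0$, uniformly in $\tau$.

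For fixed $\Lambda$, the function $\Psi$ is bounded and Lipschitz. The Lindeberg central limit theorem therefore gives, in both states,

$$\mathbb E[\Psi(Y^u/a)\mid\omega]=\iota^u+o(1),\qquad \iota^u:=\mathbb E\,\Psi\Big(\frac{\nu_um}a+\varsigma_1g\Big),$$

where $g$ is an independent standard normal. This proves part 1.

*The sign.* Let $u^*$ equal $+1$ on the upper half of the panel's degrees and $-1$ on the lower half, with one zero if the panel size is odd. Then

$$\langle u^*,\lambda\rangle=\sum_i|\lambda_i-\mathrm{median}|\ge\sum_i(\lambda_i-\mathrm{median})^2\ge\nu_0n$$

for a constant $\nu_0>0$. Because $\Psi$ is odd and nondecreasing, $\iota^{u^*}$ is zero or has the sign of $m$.

Enlarge $\Lambda$ so that $e^{-\Lambda}\le\nu_0x_0$. If $|m|\ge x_0a$, then $x=\nu_{u^*}|m|/a$ satisfies $x\ge\nu_0x_0\ge\xi$. By the symmetry of $g$,

$$|\iota^{u^*}|=\Pr[\xi-x\le\varsigma_1g<\xi+x]\ge\Pr[0\le\varsigma_1g<\nu_0x_0].$$

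Since $\varsigma_1=O(1)$, the right side is at least a positive constant $c_0$ that does not depend on $\Lambda$. ∎
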